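\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rl}{\underline{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\bf\LARGE Reaching the Statistical Radius of Inhomogeneous Singular Models
in Logarithmically Many Trust-Region Iterations\par}
\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ren, Zhuo, Sanghavi and Ho proved that some iterate of normalized gradient
descent reaches the statistical radius of a singular model within
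$\mathcal O(\log n)$ steps, provided that the population loss is locally convex
and equally flat in all directions. They left the inhomogeneous case open. We
obtain the same radius and iteration count for a trust-region method without
homogeneity, convexity or an isolated minimizer. Only the values of the sample
loss have to concentrate, the constants do not involve the dimension, and the
bound holds for all later iterates. Subsampling lowers the cost in fixed
dimension from $\mathcal O(n\log n)$ to $\mathcal O(n)$ evaluations. For smooth
losses with integer flatness exponent $\alpha\geq1$, we also find the exact
order of derivatives that a deterministic method needs for such a guarantee. It
is $\alpha+1$, except in the quartic case $\alpha=2$, where Hessians suffice.
We apply the theory to analytic singular models, to symmetric Gaussian mixtures
at every bounded signal-to-noise ratio, and to over-parameterized matrix
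sensing.
\end{abstract}

\section{Introduction}
A parametric model is usually fitted by running an iterative method on a
\emph{sample loss} $f_n:\R^d\to\R$ built from $n$ i.i.d.\ observations. Its
expectation $f$, the \emph{population loss}, is minimized at the true parameter
$\theta^*$. One wants to know how close to $\theta^*$ the method gets, which is
called its statistical radius, and how many iterations this takes. If
$\nabla^2f(\theta^*)$ is singular, gradient descent (GD) with a fixed step size
can need polynomially many iterations in $n$~\cite{Ho}.

Ren, Zhuo, Sanghavi and Ho~\cite{Ren} (see also~\cite{Akbarian}) divide the step
size by $\lambda_{\max}(\nabla^2f_n)$ and call the resulting method NormGD. On a
ball $\B(\theta^*,R)$ they assume
\begin{gather}
c_1\|\theta-\theta^*\|^\alpha I\preceq\nabla^2f(\theta)\preceq
c_2\|\theta-\theta^*\|^\alpha I,\tag{W.1}\\
\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|_{\op}\leq
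c_3\|\theta-\theta^*\|^\gamma\varepsilon(n,\delta),\tag{W.2}
\end{gather}
the latter uniformly in $\theta$ with probability $1-\delta$. If also
$\gamma\geq0$, $\alpha\geq\gamma+1$ and $\nabla f_n(\theta^*)=0$, their
Theorem~1 gives
\begin{equation}\label{eq:old}
\min_{k\leq t}\|\theta_n^k-\theta^*\|\lesssim
\varepsilon(n,\delta)^{1/(\alpha-\gamma)}
\qquad\text{for }t\gtrsim\log(1/\varepsilon(n,\delta)).
\end{equation}
The homogeneity condition (W.1) excludes every model that has both a fast and a
slow direction. NormGD does need such a condition: near the minimizer of
$x^2+y^4$ it coincides with fixed-step GD. A general theory for inhomogeneous
losses is posed as an open problem in~\cite[Section~2]{Ren}.

\head{Contribution.} We give such a theory for the trust-region method with a
Taylor model of order $p$. The case $p=2$ is the classical trust-region Newton
method.
\begin{enumerate}
\item \textbf{General theory:} Theorem~\ref{thm:main} gives the radius and the
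iteration count of~\eqref{eq:old} for losses that may be inhomogeneous and
nonconvex, with saddle points and a continuum of minimizers. It needs neither
concentration of derivatives nor $\nabla f_n(\theta^*)=0$, allows every
$\alpha>\gamma$, and controls every late iterate instead of an unidentified
best one. The setting of~\cite{Ren} is a special case with $p=2$, for every
$\alpha$. A subsampled version uses $\mathcal O(n)$ single-observation
evaluations, where~\eqref{eq:old} gives $\mathcal O(n\log n)$.
\item \textbf{Optimality:} For smooth losses and integer $\alpha\geq1$, the
theorem applies with the order
\begin{equation}\label{eq:order}
p_\alpha=\begin{cases}2,&\alpha=2,\\ \alpha+1,&\alpha\neq2.\end{cases}
\end{equation}
Theorem~\ref{thm:lower} shows that no deterministic method of lower order has a
dimension-free guarantee. It also shows that the logarithmic count cannot be
improved, even under (W.1).
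\item \textbf{Examples:} Analytic models with a compact set of minimizers and
the usual variance condition are fitted to excess risk $\mathcal O(1/n)$,
whatever their singularity. For symmetric Gaussian mixtures and
over-parameterized matrix sensing, the Newton version needs logarithmically many
iterations without a local initialization.
\end{enumerate}

\head{Related works.} Logarithmic counts under homogeneity are also known for
Polyak steps~\cite{Polyak} and exponentially increasing steps~\cite{EGD}, and
Newton-type methods are analyzed for particular singular models in~\cite{Ho}.

The closest results without homogeneity concern noiseless optimization. Under
quartic growth, Davis, Drusvyatskiy and Jiang~\cite{DDJ} reach accuracy
$\epsilon$ locally with $\mathcal O(\log^2(1/\epsilon))$ gradients; see
also~\cite{DD}, and~\cite{WCF} for mixtures. Their constants depend on the
smallest nonzero eigenvalue of the Hessian, whose rank must be constant along
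the minimizers. Cubic regularization converges linearly up to \L{}ojasiewicz
exponent $2/3$~\cite{ZWL}, which is our case $\alpha=1$. In the noiseless
setting, our upper bound for $p=\alpha+1$ is the expected higher-order analogue
of that result.

It is known that Newton-type methods can profit from a Lipschitz third
derivative. Nesterov~\cite{Nes21} bounded the third derivative of a convex
function by its Hessian, and Doikov, Mishchenko and Nesterov~\cite{DMN} deduced
a linear rate for regularized Newton under uniform convexity of degree four. He
and Zhang~\cite{HZ} exploit the same smoothness in nonconvex optimization with
gradients and Hessians only. Our Lemma~\ref{lem:cubic} is an inequality of
Nesterov's type in which a lower bound on the loss replaces convexity. This way
of using nonnegativity is classical in analysis~\cite{FP}. Trust-region methods
are described in~\cite{CGT,CGT22}, and were used in~\cite{SQW} to pass the
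saddle points of a regular problem. Our lower bound on the order starts from the
standard chain construction~\cite{ASS,Nes21}. To our knowledge the lifting that
handles even $\alpha\geq4$ is new.

\head{Organization.} Section~\ref{sec:theory} contains the general theory and
the lower bounds, Section~\ref{sec:examples} the examples, and
Section~\ref{sec:conclusion} some remaining questions. The proofs are in the
appendices.

\head{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for
matrices, $\|\cdot\|_{\op}$ is the operator norm, and $\B(\theta,r)$ is a closed
ball. We write $\nabla^jf(\theta)[h]^j$ for the $j$th derivative along $h$. The
symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, and $C$ may change
from line to line. Throughout, $\delta\in(0,1/2)$.

\section{General Theory of the Trust-Region Method}\label{sec:theory}
Fix $\alpha\geq0$ and put $q=\alpha+2$. Let $\Omega\subset\R^d$ be a closed set
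on which $\theta^*$ minimizes $f$. Near $\Omega$, let $f$ be $C^2$ and $f_n$ be
$C^p$, where $p\geq2$. For $\theta\in\Omega$ define
\[
\Delta(\theta)=f(\theta)-f(\theta^*),\qquad
\Delta_n(\theta)=f_n(\theta)-f_n(\theta^*),\qquad
r(\theta)=\Delta(\theta)^{1/q},
\]
and let $\Theta^*=\{\theta\in\Omega:\Delta(\theta)=0\}$. We fix $\bar r>0$ such
that
\begin{equation}\label{eq:local}
\B(\theta,\bar r)\subset\Omega\qquad
\text{for all }\theta\in\Omega\text{ with }r(\theta)\leq\bar r.
\end{equation}
The Taylor model and its largest decrease on a ball are
\[
Q_\theta(h)=\sum_{j=1}^p\frac{1}{j!}\nabla^jf_n(\theta)[h]^j,\qquad
P_\theta(\rho)=\max_{\|h\|\leq\rho}\big(-Q_\theta(h)\big).
\]
The method starts from $\theta_n^0$ with radius $\rho_0=\bar r$. At
$\theta=\theta_n^t$ it picks any $h$ with
\begin{equation}\label{eq:step}
\|h\|\leq\rho_t,\qquad -Q_\theta(h)\geq\tfrac12P_\theta(\rho_t),\qquad
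Q_\theta(h)\leq Q_\theta(xh)\ \text{ for all }x\in[-1,1],
\end{equation}
for instance a minimizer of the model on the ball. It then sets
\[
(\theta_n^{t+1},\rho_{t+1})=
\begin{cases}
(\theta+h,\ \min\{2\rho_t,\bar r\}),&
\text{if }f_n(\theta+h)-f_n(\theta)\leq\frac12Q_\theta(h),\\
(\theta,\ \rho_t/2),&\text{otherwise.}
\end{cases}
\]
We call the step accepted in the first case and rejected in the second. The only
parameters are $p$ and $\bar r$. Multiplying the loss by a positive constant
does not change the iterates, so we may normalize it freely.

Our first assumption replaces (W.1). Fix $b\in\{1,2\}$.
\begin{enumerate}
\item[(A.1)] (Descent Property) There is $a\in(0,1]$ such that, for all
$\theta\in\Omega$ with $r(\theta)\leq\bar r$ and all $s\in(0,1]$,
\[
\min_{\|v\|\leq s\,r(\theta)}\Delta(\theta+v)\leq(1-as^b)\Delta(\theta).
\]
\end{enumerate}
The case $b=2$ allows saddle points. The next lemma, proved in
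Appendix~\ref{app:loj}, gives sufficient conditions.

\begin{lemma}\label{lem:loj}
Let $c,L>0$, and let $\theta$ range over the points of $\Omega$ with
$0<r(\theta)\leq\bar r$.
\begin{enumerate}
\item[(i)] If $\|\nabla f(\theta)\|\geq c\,r(\theta)^{q-1}$ for all such
$\theta$, then (A.1) holds with $b=1$ and $a=a(c)$.
\item[(ii)] Let $\alpha=2$, and let $|\nabla^4f[u]^4|\leq L$ on $\Omega$ for
unit $u$. If each such $\theta$ satisfies
$\|\nabla f(\theta)\|\geq c\,r(\theta)^3$ or
$\lambda_{\min}(\nabla^2f(\theta))\leq-c\,r(\theta)^2$, then (A.1) holds with
$b=2$ and $a=a(c,L)$.
\end{enumerate}
\end{lemma}
Condition (i) is the \L{}ojasiewicz inequality. Near the origin it holds with
$\alpha=2$ for $x^2+y^4$ and for the curved valley $(y-x^2)^2+x^4$.

\head{Statistical rate of the sample iterates:} Let $-2\leq\gamma<\alpha$, let
$\varepsilon=\varepsilon(n,\delta)>0$, and put
$r_n=\varepsilon^{1/(\alpha-\gamma)}$. We assume that the following two
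conditions hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(A.2)] (Stability of Loss Values) For all $\theta\in\Omega$,
\[
|\Delta_n(\theta)-\Delta(\theta)|\leq
\varepsilon\max\{r(\theta),r_n\}^{\gamma+2}.
\]
\item[(A.3)] (Taylor Approximation) There is a constant $L>0$ with the following
property. For all $r\in[r_n,\bar r]$, all $\theta\in\Omega$ with
$r(\theta)\leq r$ and all unit vectors $u$, there is $\tau\in\R$ such that
\begin{equation}\label{eq:taylor}
\big|f_n(\theta+tu)-f_n(\theta)-Q_\theta(tu)-\tau t^3\big|
\leq Lr^q(|t|/r)^{b+1}\qquad\text{for }|t|\leq r.
\end{equation}
If $p\geq3$ we require $\tau=0$. If $p=2$, the number $\tau$ is unrestricted.
\end{enumerate}
Assumption (A.2) is the localized bound from which one usually derives the rate
of the empirical risk minimizer. Assumption (A.3) follows from smoothness. If
$\alpha\geq1$ is an integer and $\nabla^{\alpha+1}f_n$ is $L$-Lipschitz along
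segments in $\Omega$, the Taylor polynomial of degree $\alpha+1$ has error at
most $L|t|^q$. Since $q\geq b+1$, (A.3) then holds with $p=p_\alpha$
from~\eqref{eq:order}. For $\alpha=2$, the cubic term is absorbed by $\tau$.

Although $\tau$ is neither bounded nor seen by the method, the cubic term is
small relative to the quadratic term in the same direction.

\begin{lemma}\label{lem:cubic}
Suppose that~\eqref{eq:taylor} holds at $(\theta,r)$ in all directions and that
$f_n\geq f_n(\theta)-r^q$ on $\B(\theta,r)$. Let $\Lambda=4+3L$. Put
$\omega(h)=|h^\top\nabla^2f_n(\theta)h|$ if $p=2$, and $\omega(h)=0$ if
$p\geq3$. Then, for $s\leq1$ and $\|h\|\leq sr$,
\[
|f_n(\theta+h)-f_n(\theta)-Q_\theta(h)|\leq s\,\omega(h)+\Lambda s^{b+1}r^q.
\]
\end{lemma}
The proof is in Appendix~\ref{app:cubic}. The lemma leads to a linear decrease
of the sample loss down to a floor, as we prove in Appendix~\ref{app:det}.

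\begin{proposition}\label{prop:det}
Let $a_0\in(0,1]$, $s_0=a_0/(2^{b+5}\Lambda)$, $\beta=a_0s_0^b$ and
$0<\rl\leq\bar r$. Suppose that $2\Delta_n\geq-\rl^q$ on $\Omega$, and that
$\B(\theta,\bar r)\subset\Omega$ for all $\theta\in\Omega$ with
$2\Delta_n(\theta)\leq\bar r^q$. Suppose also that, whenever $\theta\in\Omega$
and $2\Delta_n(\theta)=r^q$ with $r\in(\rl,\bar r]$, the
bound~\eqref{eq:taylor} holds at $(\theta,r)$ in all directions and
\begin{equation}\label{eq:descent}
\min_{\|v\|\leq s_0r}\Delta_n(\theta+v)\leq\Delta_n(\theta)-\beta r^q.
\end{equation}
If $\theta_n^0\in\Omega$ and $2\Delta_n(\theta_n^0)\leq\bar r^q$, then the
iterates stay in $\Omega$, and
\[
2\Delta_n(\theta_n^t)\leq\rl^q\qquad\text{for all }
t\geq\frac{10q}{\beta}\log\frac{\bar r}{\rl}+\log_2\frac{\bar r}{s_0\rl}.
\]
\end{proposition}

Condition~\eqref{eq:descent} compares two loss values at one fixed relative
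distance. It can therefore be transferred from $f$ to $f_n$ by (A.2) alone,
without comparing a sample operator to a population operator. This gives our
main result.

\begin{theorem}\label{thm:main}
Assume (A.1)--(A.3). There are constants $C_1,C_2$, depending only on
$a,L,\alpha,\gamma$, with the following property. If $C_2r_n\leq\bar r$,
$\theta_n^0\in\Omega$ and $r(\theta_n^0)\leq\bar r/2$, then with probability at
least $1-\delta$, for all $t\geq C_1\log(\bar r/r_n)$,
\[
f(\theta_n^t)-f(\theta^*)\leq(C_2r_n)^{\alpha+2}
\qquad\text{and}\qquad
\dist(\theta_n^t,\Theta^*)\leq
\frac{qC_2}{a}\,\varepsilon(n,\delta)^{\frac{1}{\alpha-\gamma}}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. We now compare the theorem
with~\eqref{eq:old} and discuss its cost and sharpness.

\head{Comparing to NormGD:} The hypotheses of~\cite{Ren} imply ours, with
quadratic models and no additional smoothness.

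\begin{proposition}\label{prop:hom}
Assume (W.1) and (W.2) on $\Omega=\B(\theta^*,R)$ with $0\leq\gamma<\alpha$, and
let $\nabla f_n(\theta^*)=0$. Multiply both losses by
$\mu=(\alpha+1)(\alpha+2)/c_1$. Then
\[
\|\theta-\theta^*\|\leq r(\theta)\leq(c_2/c_1)^{1/q}\|\theta-\theta^*\|,
\]
and \eqref{eq:local} and (A.1)--(A.3) hold with $p=2$, $a=b=1$, $\bar r=R/2$,
$L=2^\alpha(\mu c_2+1)$ and noise level $\mu c_3\varepsilon(n,\delta)$. If the
noise level is small enough, a number of fixed-step GD iterations independent of
$n$ takes any point of $\Omega$ to a point with $r(\theta)\leq\bar r/2$.
\end{proposition}
The proof is in Appendix~\ref{app:hom}. Thus, even in the homogeneous setting,
Theorem~\ref{thm:main} removes the minimum over iterates from~\eqref{eq:old},
together with the condition $\alpha\geq\gamma+1$.

\head{On the computational cost:} Finding a step~\eqref{eq:step} does not
involve the data. For $p=2$ it is the standard trust-region
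subproblem~\cite{CGT}, which is solvable in polynomial time, though it costs
more than a NormGD step. For $p\geq3$ it is a polynomial optimization problem,
which is hard in general when $d$ grows. In that case only the number of
iterations is free of the dimension.

Theorem~\ref{thm:main} gains a constant factor in a constant number of
iterations. It can therefore be combined with the known device of doubling the
sample size~\cite{Mokhtari}. The proof of the next result is in
Appendix~\ref{app:linear}.

\begin{corollary}\label{cor:linear}
Let $f_m$ be the average loss of the first $m$ observations. Suppose that, for
some $c>0$, (A.1)--(A.3) hold with fixed constants and
$\varepsilon(m,\delta')=c/\sqrt{m\delta'}$ whenever $m\delta'\geq c$. Fix
$\delta$ and a starting point as in Theorem~\ref{thm:main}. For large $n$, a
restarted version of the method, whose schedule uses these constants, returns
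$\widehat\theta$ with
$r(\widehat\theta)+\dist(\widehat\theta,\Theta^*)
=\mathcal O(n^{-1/(2(\alpha-\gamma))})$
with probability at least $1-\delta$. It solves $\mathcal O(\log n)$ subproblems
and evaluates single-observation losses and their derivatives $\mathcal O(n)$
times.
\end{corollary}
For fixed $d$, this includes the noise level $\sqrt{(d+\log(1/\delta))/n}$,
since our assumptions remain true when $\varepsilon$ is increased.

\head{Lower bounds:} A deterministic method of order $k$ chooses query points
adaptively and receives the derivatives of $f_n$ of orders $0,\dots,k$ at each
of them. After $T$ queries it outputs a point $\widehat\theta$. In both parts
below $f_n=f$, so that (W.2) and (A.2) hold for every noise level.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For each $\alpha>0$ there are $c_1,c_2,\kappa>0$ with the following
property. For every deterministic $T$-query method of any order, some
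$f:\R\to\R$ satisfies (W.1) on $\R$ with $|\theta^*|\leq1$, and
$|\widehat\theta-\theta^*|\geq\kappa^{T+1}$.
\item[(ii)] For each integer $\alpha\geq1$ there are $a,L>0$, and for each
$T\geq1$ there is a dimension $d=\mathcal O(T^2)$, with the following property.
For every deterministic $T$-query method of order less than $p_\alpha$, there
are a ball $\Omega$ and a loss $f$ with a unique minimizer $\theta^*$ such that
\eqref{eq:local} and (A.1) hold with $\bar r=4$ and $b=1$, $r(0)\leq\bar r/2$,
the tensor $\nabla^{\alpha+1}f$ is $L$-Lipschitz on $\Omega$, and
$\|\widehat\theta-\theta^*\|\geq1/8$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By (i), the count $\log(1/r_n)$ is
optimal. On the losses in (ii), our method of order $p_\alpha$ reaches any fixed
accuracy in a bounded number of iterations, so $p_\alpha$ is the exact order
required. The lower-order derivatives of these losses are bounded on $\Omega$ by
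a polynomial in $T$. Replacing $f$ by $\lambda^qf(\cdot/\lambda)$ with
$\lambda=T^{-C}$ bounds them by constants and preserves $a$ and $L$. In that
normalization, (ii) is a lower bound polynomial in the inverse accuracy.

\section{Examples}\label{sec:examples}
We apply the theory to three families of models that (W.1) does not cover.

\subsection{Analytic Models}
Let $f_n(\theta)=\frac1n\sum_i\ell(\theta;X_i)$, and suppose that the set
$\Theta^*$ of global minimizers of $f$ is compact. Assume that every
$\ell(\cdot;x)$ extends holomorphically to a fixed complex neighborhood of
$\Theta^*$, on which $|\ell(\cdot;x)|\leq M(x)$ with $\E M(X)^2<\infty$. Assume
also that, near $\Theta^*$,
\begin{equation}\label{eq:bernstein}
\operatorname{Var}\big(\ell(\theta;X)-\ell(\theta^*;X)\big)\lesssim\Delta(\theta).
\end{equation}

\begin{corollary}\label{cor:analytic}
There are $p,\bar r,C$ and a neighborhood of $\Theta^*$, depending only on the
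model, with the following property. If $n\delta\geq C$ and $\theta_n^0$ lies in
this neighborhood, then with probability at least $1-\delta$,
\[
f(\theta_n^t)-f(\theta^*)\leq\frac{C}{n\delta}
\qquad\text{for all }t\geq C\log n.
\]
For fixed $\delta$, the restarted method attains excess risk $\mathcal O(1/n)$
with $\mathcal O(n)$ evaluations.
\end{corollary}
The proof is in Appendix~\ref{app:analytic}. The rate $1/n$ for exact empirical
minimizers belongs to Watanabe's singular learning theory~\cite{Watanabe}. The
corollary attains it algorithmically.

For instance, consider well-specified least squares with Gaussian design and
noise and regression function $g_\theta(x)=\sum_{j\leq k}(x^\top\theta_j)^m$,
where $k=1$ or $m$ is even. The case $k=1$ is the generalized linear model
of~\cite{Ren}, and larger $k$ allows over-specification. For $k=1$ we have
$\Theta^*\subset\{\pm\theta^*\}$. For even $m$, the set $\Theta^*$ is compact
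because $\E g_\theta(X)$ is a positive multiple of $\sum_j\|\theta_j\|^m$.
Condition~\eqref{eq:bernstein} holds because the $L^4$ and $L^2$ norms are
equivalent on polynomials of degree $m$.

\subsection{Gaussian Mixture Models}
Let the data follow
$\frac12\mathcal N(\theta^*,I_d)+\frac12\mathcal N(-\theta^*,I_d)$. Up to a
constant, the negative log-likelihood is
\[
f_n(\theta)=\frac{\|\theta\|^2}{2}-\frac1n\sum_{i=1}^n\log\cosh(X_i^\top\theta).
\]
Corollary~2 of~\cite{Ren} treats $\theta^*=0$ and large $\|\theta^*\|$, from a
local initialization. For small nonzero $\theta^*$, a saddle point lies close to
the minimizers. The following bound is uniform across this transition.

\begin{corollary}\label{cor:gmm}
For each $R\geq1$ there is $C=C(R)$ with the following property. Let
$\|\theta^*\|\leq R$, $\|\theta_n^0\|\leq R$ and
$n\geq C(d+\log(1/\delta))^3$, and put
$\varepsilon=\sqrt{(d+\log(1/\delta))/n}$. With probability at least $1-\delta$,
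the method with $p=2$ and $\bar r=1$ satisfies
\[
\min_\pm\|\theta_n^t\pm\theta^*\|\leq
C\min\Big\{\sqrt\varepsilon,\frac{\varepsilon}{\|\theta^*\|}\Big\}
\qquad\text{for all }t\geq C\log(1/\varepsilon).
\]
\end{corollary}
The proof is in Appendix~\ref{app:gmm}. Wu and Zhou~\cite{WZ} obtain such rates,
up to logarithms, for randomly initialized EM after $\mathcal O(\sqrt n)$
iterations. Their condition on $n$ is weaker than ours, as is the one
in~\cite{Ren}.

\subsection{Over-parameterized Matrix Sensing}
Let $Y_i=\langle A_i,M^*\rangle+\xi_i$, where the $d\times d$ matrices $A_i$
have i.i.d.\ standard Gaussian entries and the independent noise is
$\mathcal N(0,\sigma^2)$ with $\sigma>0$. The matrix $M^*\succeq0$ has unknown
rank at most $k$. For $U\in\R^{d\times k}$, let
$f_n(U)=\frac1n\sum_i(Y_i-\langle A_i,UU^\top\rangle)^2$. This is one of the
inhomogeneous models mentioned in~\cite{Ren}.

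\begin{corollary}\label{cor:sensing}
There is a universal constant $C$ with the following property. Let
$n\geq C(kd+\log(1/\delta))$ and
$\varepsilon=\sigma\sqrt{k(d+\log(1/\delta))/n}$. With probability at least
$1-\delta$, for every $U^0$, the method with $p=2$ and
$\bar r=(2f_n(U^0))^{1/4}$ satisfies
\[
\|U^t(U^t)^\top-M^*\|\leq C\varepsilon
\qquad\text{for all }t\geq Ck^{3/2}\log\big(2+f_n(U^0)/\varepsilon^2\big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:sensing}. The count involves neither the true
rank nor the condition number of $M^*$. The bound for fixed-step GD
in~\cite{Zhuo} is of order $\sqrt{n/d}$. Fast methods designed for this model
are known~\cite{ZFZ,XSCM}, whereas the method here is the same as for mixtures.

\section{Conclusion}\label{sec:conclusion}
Homogeneity is not needed to reach the statistical radius in logarithmically
many iterations. A descent property of the population loss, smoothness, and
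concentration of loss values are enough, and for quartic singularities the
classical trust-region Newton method suffices. Flatter singularities require
higher derivatives if the count is to be free of the dimension. Our lower bounds
cover only deterministic methods, and we have not optimized the dependence on
$a$ and $L$. Both points remain open.

\appendix
\bigskip
\begin{center}{\bf\Large Supplement}\end{center}
Appendix~\ref{app:proofs} proves the upper bounds and Appendix~\ref{app:lower}
the lower bounds. Appendices~\ref{app:analytic}--\ref{app:sensing} treat the
examples.

\section{Proofs of Main Results}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:loj}}\label{app:loj}
Fix $\theta$ with $r=r(\theta)\in(0,\bar r]$, and fix $s\in(0,1]$. We may assume
that $\Delta>r^q/2$ on $\B(\theta,sr)$, since otherwise the claim holds with
$a=1/2$. Let $\theta'$ minimize
$\Delta(\cdot)+\frac c2r^{q-1}\|\cdot-\theta\|$ over $\B(\theta,sr/2)$. Then
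$\Delta(\theta')\leq\Delta(\theta)$.

If $\theta'$ lies on the boundary, then
$\Delta(\theta')\leq(1-cs/4)\Delta(\theta)$, which suffices for both parts.
Otherwise
\[
\|\nabla f(\theta')\|\leq\tfrac c2r^{q-1}<c\,r(\theta')^{q-1}.
\]
This is impossible in (i). In (ii), it gives a unit vector $u$ with
$u^\top\nabla^2f(\theta')u\leq-cr^2/2$. With $t=sr\min\{1/2,\sqrt{c/L}\}$,
Taylor's formula yields
\[
\frac{\Delta(\theta'+tu)+\Delta(\theta'-tu)}{2}
\leq\Delta(\theta)-\frac{cr^2t^2}{4}+\frac{Lt^4}{24}
\leq\Delta(\theta)-\frac{cr^2t^2}{5}.
\]
Both points lie in $\B(\theta,sr)$, and $r^2t^2$ is a constant multiple of
$s^2\Delta(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:cubic}}\label{app:cubic}
For $p\geq3$ the claim follows directly from~\eqref{eq:taylor}. Let $p=2$ and
fix a unit vector $u$. For $|x|\leq1$,
\[
-1\leq r^{-q}\big(f_n(\theta+xru)-f_n(\theta)\big)=A_1x+A_2x^2+A_3x^3+e(x),
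\]
where $A_1x+A_2x^2=r^{-q}Q_\theta(xru)$ and
$|e(x)|\leq L|x|^{b+1}\leq Lx^2$. Using both $x$ and $-x$ gives
$|A_1x+A_3x^3|\leq1+(A_2+L)x^2$. At $x=1$ and $x=1/2$, this reads
\[
|A_1+A_3|\leq1+A_2+L,\qquad |A_1+A_3/4|\leq2+(A_2+L)/2.
\]
Hence $|A_3|\leq4+2|A_2|+2L$. For $h=xru$ with $0\leq x\leq s$, we have
$\omega(h)=2|A_2|x^2r^q$. Therefore
\[
r^q|A_3x^3+e(x)|\leq s\,\omega(h)+(4+2L)s^3r^q+Ls^{b+1}r^q,
\]
and $s^3\leq s^{b+1}$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}
The sample loss never increases and steps have length at most $\bar r$. By
induction, the iterates and the trial points stay in $\Omega$. Consider an
iterate $\theta=\theta_n^t$ with $2\Delta_n(\theta)=r^q$ and $r>\rl$. Since
$\Delta_n\geq-r^q/2$ on $\Omega$, Lemma~\ref{lem:cubic} applies at $(\theta,r)$.
We drop the subscript $\theta$, write $g,H$ for the gradient and Hessian of
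$f_n$ at $\theta$, and note that
\[
s_0\leq1/256,\qquad\Lambda(2s_0)^{b+1}=\beta/16.
\]

\head{Predicted decrease.} Let $v$ attain the minimum in~\eqref{eq:descent}. By
Lemma~\ref{lem:cubic},
\[
Q(v)-s_0\omega(v)\leq-\tfrac{15}{16}\beta r^q.
\]
The left side is at least $-2P(s_0r)$. This is clear for $p\geq3$. For $p=2$ and
$v^\top Hv\geq0$, the left side is at least
$g^\top v+\frac14v^\top Hv=2Q(v/2)$. For $p=2$ and $v^\top Hv<0$, it is at least
$-|g^\top v|+v^\top Hv\geq2\min_\pm Q(\pm v)$. Thus
$P(s_0r)\geq\frac{15}{32}\beta r^q$, and the step $h$ satisfies
\begin{equation}\label{eq:pred}
\pi:=-Q(h)\geq\beta r^q/5\qquad\text{whenever }\rho_t\geq s_0r.
\end{equation}

\head{Acceptance.} For $p=2$, the last condition in~\eqref{eq:step} gives
$g^\top h\leq0$ (take $x=-1$) and $g^\top h+h^\top Hh\leq0$ (differentiate at
$x=1$). Hence $\omega(h)\leq2\pi$, which also holds for $p\geq3$. If
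$s_0r\leq\rho_t\leq2s_0r$, then Lemma~\ref{lem:cubic} and~\eqref{eq:pred} give
\[
|f_n(\theta+h)-f_n(\theta)-Q(h)|\leq4s_0\pi+\frac{\beta r^q}{16}
\leq\Big(\frac1{64}+\frac5{16}\Big)\pi\leq\frac\pi2,
\]
so the step is accepted.

\head{Counting the steps.} Suppose that $2\Delta_n(\theta_n^T)>\rl^q$. For
$t\leq T$, the numbers $\lambda_t=(2\Delta_n(\theta_n^t))^{1/q}$ are
nonincreasing and lie in $(\rl,\bar r]$. We claim that
$\rho_t\geq s_0\lambda_t$. This is true at $t=0$. It is preserved because an
accepted step does not decrease the radius, while a rejection can then occur
only if $\rho_t>2s_0\lambda_t$.

Let $N$ of the first $T$ steps be accepted. By~\eqref{eq:pred}, each of them
multiplies $\Delta_n$ by at most $1-\beta/5$, so
$N\leq(5q/\beta)\log(\bar r/\rl)$. Moreover,
$s_0\rl<\rho_T\leq2^{N-(T-N)}\bar r$. Therefore
$T<2N+\log_2(\bar r/(s_0\rl))$, which proves the proposition. \qed

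\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event where (A.2) and (A.3) hold. Take $s_0$ and $\beta$ from
Proposition~\ref{prop:det} with $a_0=a/5$, and set
\[
\eta=as_0^b/4,\qquad r_*=\eta^{-1/(\alpha-\gamma)}r_n,\qquad
\rl=2r_*=:C_2r_n.
\]
Since $\varepsilon x^{\gamma+2}\leq\eta x^q$ for $x\geq r_*$, (A.2) gives
\begin{equation}\label{eq:rel}
|\Delta_n-\Delta|\leq\eta\max\{\Delta,r_*^q\}\qquad\text{on }\Omega.
\end{equation}
As $\eta\leq1/4$, it follows that on $\Omega$
\begin{equation}\label{eq:compare}
\Delta_n\geq-\tfrac14r_*^q,\qquad
\Delta\leq\max\{2\Delta_n,r_*^q\},\qquad
2\Delta_n\leq\tfrac52\max\{\Delta,r_*^q\}.
\end{equation}
The first inequality gives $2\Delta_n\geq-\rl^q$. The second,
with~\eqref{eq:local}, gives the required inclusion of balls. The third gives
$2\Delta_n(\theta_n^0)\leq\frac52(\bar r/2)^q\leq\bar r^q$.

Now let $2\Delta_n(\theta)=r^q$ with $r\in(\rl,\bar r]$. Since $r^q>4r_*^q$,
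\eqref{eq:compare} implies $r_*^q<\frac25r^q\leq\Delta(\theta)\leq r^q$. In
particular (A.3) applies at $(\theta,r)$. Let $v$ be given by (A.1) for $s=s_0$.
Then $\|v\|\leq s_0r$. Applying~\eqref{eq:rel} at $\theta$ and at $\theta+v$,
\[
\Delta_n(\theta+v)-\Delta_n(\theta)\leq(-as_0^b+2\eta)\Delta(\theta)
=-\tfrac12as_0^b\Delta(\theta)\leq-\beta r^q.
\]
Proposition~\ref{prop:det} therefore applies. Since $\bar r/r_n\geq2$, its
threshold is at most $C_1\log(\bar r/r_n)$. From then on,
\eqref{eq:compare} gives $\Delta(\theta_n^t)\leq\rl^q$.

For the distance bound, start from any $\theta\in\Omega$ with
$r(\theta)\leq\bar r$ and apply (A.1) repeatedly with $s=1$. The moves have
lengths at most $(1-a)^{j/q}r(\theta)$ for $j=0,1,\dots$, so the points converge
to an element of $\Theta^*$. Hence
\[
\dist(\theta,\Theta^*)\leq\frac{r(\theta)}{1-(1-a)^{1/q}}\leq\frac qa\,r(\theta).
\]
Taking $\theta=\theta_n^t$ completes the proof. \qed

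\subsection{Proof of Proposition~\ref{prop:hom}}\label{app:hom}
We use the normalized losses, write $\varepsilon$ for the new noise level, and
put $x=\|\theta-\theta^*\|$. Both gradients vanish at $\theta^*$. Integrating
(W.1) and (W.2) along the segment from $\theta^*$ gives
\[
x^q\leq\Delta(\theta)\leq\frac{c_2}{c_1}x^q,\qquad
\|\nabla f_n(\theta)-\nabla f(\theta)\|\leq\varepsilon x^{\gamma+1},\qquad
|\Delta_n(\theta)-\Delta(\theta)|\leq\varepsilon x^{\gamma+2}.
\]
This proves the bounds on $r(\theta)$, \eqref{eq:local} and (A.2). Convexity
gives (A.1) with $v=s(\theta^*-\theta)$. If $r(\theta)\leq r$ and
$r\in[r_n,\bar r]$, then $\B(\theta,r)\subset\B(\theta^*,2r)$, and on the larger
ball
\[
\|\nabla^2f_n\|_{\op}\leq\mu c_2(2r)^\alpha+\varepsilon(2r)^\gamma\leq Lr^\alpha.
\]
The quadratic Taylor remainder is thus at most $Lr^\alpha t^2$. This is (A.3)
with $\tau=0$.

For the last claim, let $R_0=(c_1/c_2)^{1/q}R/4$ and $H=L\bar r^\alpha$, so that
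$\|\nabla f_n(\theta)\|\leq Hx$ on $\Omega$. For small $\varepsilon$ and
$x\geq R_0/2$, we have
$\langle\nabla f_n(\theta),\theta-\theta^*\rangle
\geq x^q-\varepsilon x^{\gamma+2}\geq x^q/2$.
Take the step size $\eta=\min\{1/H,(R_0/2)^\alpha/(2H^2)\}$. The new distance
$x_+$ then satisfies
\[
x_+^2\leq x^2-\eta x^q+\eta^2H^2x^2\leq x^2-\eta x^q/2.
\]
For $x<R_0/2$, we have $x_+\leq2x\leq R_0$. So GD enters $\B(\theta^*,R_0)$ after
a bounded number of steps and stays there. On this ball,
$r(\theta)\leq\bar r/2$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}
Let $J=\lceil\log_2\log n\rceil$. For $0\leq j\leq J$, put
\[
n_j=\lceil2^{-j}n\rceil,\qquad\delta_j=2^{-j-1}\delta,\qquad
\lambda_j=\varepsilon(n_j,\delta_j)^{1/(\alpha-\gamma)}.
\]
Then $1\leq\lambda_{j+1}/\lambda_j\leq2^{1/(\alpha-\gamma)}$. For large $n$, we
also have $n_J\delta_J\geq c$ and $2C_2\lambda_J\leq\bar r$. With probability at
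least $1-\delta$, (A.2) and (A.3) hold for all the losses $f_{n_j}$. On this
event, Theorem~\ref{thm:main} holds for all admissible starting points. Its
assumptions also persist when $\bar r$ is decreased.

Run $\mathcal O(\log n)$ iterations on $f_{n_J}$ to obtain
$r(\theta)\leq C_2\lambda_J$. For $j=J-1,\dots,0$, restart on $f_{n_j}$ from the
previous output, with $2C_2\lambda_{j+1}$ in place of $\bar r$. After
$\lceil C_1\log(2C_2\lambda_{j+1}/\lambda_j)\rceil=\mathcal O(1)$ iterations,
$r(\theta)\leq C_2\lambda_j$. The total number of evaluations is
$\mathcal O(n_J\log n+\sum_{j<J}n_j)=\mathcal O(n)$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}
In both parts we treat the output as query number $T+1$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Let $\chi:\R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on
$[-1/2,1/2]$. Put $\psi_\pm(x)=|x\mp\eta\chi(x)|^q$. Fix
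$\eta=\eta(\alpha)\in(0,1/8]$ so small that
$\psi_\pm''(x)/(q(q-1)|x|^\alpha)\in[1/2,2]$ for $1/2\leq|x|\leq1$.

Let $\kappa=\eta/2$, $z_0=0$, $F_0(x)=|x|^q$ and
$I_j=[z_j-\kappa^j,z_j+\kappa^j]$. Suppose that $F_j(x)=|x-z_j|^q$ on $I_j$.
Choose a sign, let $F_{j+1}=F_j$ outside $I_j$, and set
\[
F_{j+1}(x)=\kappa^{jq}\psi_\pm\big((x-z_j)/\kappa^j\big)\ \text{ on }I_j,
\qquad z_{j+1}=z_j\pm\eta\kappa^j.
\]
Then $F_{j+1}$ is $C^2$. It equals $|x-z_{j+1}|^q$ on
$\{|x-z_j|\leq\kappa^j/2\}$, a set which contains $I_{j+1}$. The two candidates
for $I_{j+1}$ are disjoint. We choose the sign so that query $j+1$ lies outside
$I_{j+1}$, and answer according to $F_{j+1}$. Later changes take place inside
$I_{j+1}$, so all answers agree with $f=F_{T+1}$. With $\theta^*=z_{T+1}$, we
have $|\widehat\theta-\theta^*|\geq\kappa^{T+1}$.

It remains to check (W.1). For each $x\neq\theta^*$ there is an index $j$ such
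that $f''(x)/(q(q-1)|x-z_j|^\alpha)\in[1/2,2]$, and either $j=T+1$ or
$|x-z_j|\geq\kappa^j/2$. Indeed, take $j=0$ outside $I_0$ and $j=T+1$ on
$I_{T+1}$. On $I_i\setminus I_{i+1}$, take $j=i$ if $|x-z_i|\geq\kappa^i/2$, and
$j=i+1$ otherwise. Since $|z_j-\theta^*|\leq2\eta\kappa^j\leq\kappa^j/4$, the
ratio $|x-\theta^*|/|x-z_j|$ lies in $[1/2,3/2]$. This gives (W.1) with
constants depending only on $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Constants in this proof depend only on $\alpha$. Call $\alpha$ \emph{plain} if
it is odd or equal to $2$. Let $k=p_\alpha$ for plain $\alpha$, and let $k=q$
for even $\alpha\geq4$. In both cases $k$ is even.

\head{A convex chain.} Let $N=4(T+1)$ and $m=3N$. We will choose orthonormal
vectors $v_1,v_1',\dots,v_N,v_N'$ in $\R^m$. Put
$z_j=v_j+\mathrm iv_j'\in\mathbb C^m$, and $\zeta_j=z_j-z_{j-1}$ for $j\geq2$.
The transpose $\top$ does not conjugate. With $\nu=1/64$ and
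$K=2\nu^{1-k}N^{3k/2}$, define the convex function
\[
F(x)=\|x\|^q-\sqrt N\,v_1^\top x+K\sum_{j=2}^N|\zeta_j^\top x|^k,
\qquad x\in\R^m.
\]
Let $u=N^{-1/2}\sum_jv_j$ and $y(x)=N^{3/2}\max_j|\zeta_j^\top x|$. Then
$|\sqrt N\,v_j^\top x-u^\top x|\leq y(x)$ for every $j$. Using
$y\leq\nu+\nu^{1-k}y^k$, we obtain
\begin{equation}\label{eq:chain}
F(x)\geq\|x\|^q-u^\top x-\nu+\nu^{1-k}y(x)^k.
\end{equation}
The minimizer $x^*$ satisfies $F(x^*)\leq F(u/2)\leq-3/8$. Also
$\|x\|^q-u^\top x\geq-1$ for all $x$. Hence~\eqref{eq:chain} gives
$F(0)-F(x^*)\leq2$, $u^\top x^*\geq3/8-\nu$ and
$y(x^*)\leq\nu^{1-1/k}\leq1/8$. Consequently
\begin{equation}\label{eq:far}
\sqrt N\,v_j^\top x^*\geq1/5\qquad\text{for all }j.
\end{equation}
The Bregman divergence of $\|\cdot\|^q$ between $x$ and $x'$ is at least
$2^{2-q}\|x-x'\|^q$~\cite[Lemma~4]{Nes08}. Therefore
\begin{equation}\label{eq:growth}
\|x-x^*\|\leq2\big(F(x)-F(x^*)\big)^{1/q},\qquad\|x^*\|\leq4.
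\end{equation}

For plain $\alpha$, take $f=F$ and $\Omega=\B(0,16)$. Convexity
and~\eqref{eq:growth} give~\eqref{eq:local} and (A.1) with $a=1/2$. The function
$F-\|\cdot\|^q$ is a polynomial of degree $k\leq q-1$. By homogeneity and
rotation invariance, $\nabla^{q-1}\|\cdot\|^q$ is Lipschitz with a constant
depending only on $q$. So $f$ has the required smoothness.

\head{Lifting for even $\alpha\geq4$.} Here the chain has degree $q$ and a large
coefficient, so $F$ is not smooth enough. We lower its degree by adding a
symmetric $m\times m$ matrix $Y$ as a variable. Define real symmetric matrices
\[
S_j(x)=K|\zeta_j^\top x|^{q-4}\operatorname{Re}
\Big[\big(\overline{\zeta_j^\top x}\big)^2\zeta_j\zeta_j^\top\Big],
\qquad S=\sum_{j=2}^NS_j.
\]
Their entries are homogeneous polynomials of degree $q-2=\alpha$, and
$\langle S_j(x),xx^\top\rangle=K|\zeta_j^\top x|^q$. With $M=KN$ and
$\Gamma(x)=xx^\top-S(x)/(2M^2)$, put
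\begin{align}
f(x,Y)&=F(x)+M^2\|Y-\Gamma(x)\|^2\notag\\
&=\|x\|^q-\sqrt N\,v_1^\top x+M^2\|Y-xx^\top\|^2+\langle S(x),Y\rangle
+\frac{\|S(x)\|^2}{4M^2}.\label{eq:lift}
\end{align}
On balls of constant radius, $S/M$ and $\Gamma$ and their derivatives are
bounded by constants. The three middle terms of~\eqref{eq:lift} have degree at
most $q-1$, because $q\geq6$. So $\nabla^{q-1}f$ is Lipschitz on such balls,
with a constant independent of $T$.

In the variables $(x,W)$ with $W=Y-\Gamma(x)$, the loss is convex, with unique
minimizer $(x^*,0)$. If $r(\theta)\leq4$, then $\|x-x^*\|\leq2r(\theta)$ and
$\|W\|\leq r(\theta)^{q/2}\leq Cr(\theta)$. Moving $(x,W)$ a fraction $\lambda$
of the way to $(x^*,0)$ multiplies $\Delta$ by at most $1-\lambda$. It moves
$\theta=(x,Y)$ by at most $C\lambda r(\theta)$, since $\Gamma$ is Lipschitz on
$\B(0,12)$. This proves (A.1), and~\eqref{eq:local} holds for a ball $\Omega$ of
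constant radius. In both constructions $f(0)=F(0)$ and $\min f=F(x^*)$, so
$r(0)\leq2$.

\head{Choice of the hidden vectors.} Write the queries as $(x_t,Y_t)$, with
$Y_t=0$ for plain $\alpha$. After seeing query $t$, we choose $z_{2t-1}$ and
$z_{2t}$. After query $T+1$, we also choose all the remaining vectors. With
$z_0=0$, each $z_j$ is taken to be a nonzero solution $z$ of
\[
z^\top z=0,\qquad z^\top v_i=z^\top v_i'=0\quad(i<j),\qquad
z^\top x_l=z^\top Y_lz=z^\top Y_lz_{j-1}=0,
\]
where $l$ runs over the queries seen so far. These are fewer than $m$
homogeneous polynomial equations in $\mathbb C^m$, so a nonzero solution exists
by the projective dimension theorem. Since $z^\top z=0$, its real and imaginary
parts are orthonormal after scaling.

For $j\geq2t$, we now have $\zeta_j^\top x_t=0$ and $\zeta_j^\top Y_t\zeta_j=0$.
We claim that the terms with an index $j>2t$ do not affect the answer to query
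$t$. For plain $\alpha$, the derivatives of $|\zeta_j^\top x|^k$ of order less
than $k=p_\alpha$ vanish at $x_t$. In~\eqref{eq:lift}, the term
$\langle S_j(x),Y\rangle$ is a homogeneous polynomial of degree
$\alpha+1=p_\alpha$ in linear forms that vanish at $(x_t,Y_t)$. Finally,
$\langle S_i(x),S_j(x)\rangle$ is identically zero if $|i-j|\geq2$, because the
ranges of the two matrices are orthogonal. If $|i-j|\leq1$, then $i\geq2t$, and
this product vanishes at $x_t$ to order $2\alpha\geq p_\alpha$.

The answer to query $t$ therefore depends only on $z_1,\dots,z_{2t}$, so the
construction is consistent. The point $x_{T+1}$ is orthogonal to at least $N/2$
of the vectors $v_j$. By~\eqref{eq:far},
$\|x_{T+1}-x^*\|\geq1/(5\sqrt2)\geq1/8$. \qed

\section{Proof for Analytic Models}\label{app:analytic}
\subsection{Descent property and smoothness}
The function $f$ is analytic near $\Theta^*$. \L{}ojasiewicz's
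inequality~\cite{Loj} states that $\|\nabla f\|\geq c\Delta^\vartheta$ near each
minimizer, for some $c>0$ and $\vartheta<1$. By compactness,
$\|\nabla f\|\geq c\Delta^{1-1/q}$ on a small compact neighborhood $\Omega$ of
$\Theta^*$, for some integer $q\geq3$. Condition~\eqref{eq:local} holds for
small $\bar r$, and Lemma~\ref{lem:loj}(i) gives (A.1) with $\alpha=q-2$.

By Cauchy's estimates, the $q$th derivatives of $f_n$ on $\Omega$ are at most
$Cn^{-1}\sum_iM(X_i)$. If $n\delta\geq C$, Chebyshev's inequality bounds this by
a constant with probability $1-\delta/2$. Hence (A.3) holds with $p=p_\alpha$.

\subsection{Uniform concentration bound}
We follow Watanabe's derivation of the standard form of the
likelihood~\cite[Chapter~6]{Watanabe}. By analyticity the interior of $\Theta^*$
is closed, so it is empty by compactness. We may thus apply Hironaka's
resolution theorem, in the form of~\cite[Theorem~2.3]{Watanabe}. It states that
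each point of $\Theta^*$ has a neighborhood which is the image of a
$d$-dimensional analytic manifold under a proper analytic map $g$, such that
$\Delta(g(u))=e(u)u^{2\kappa}$ in suitable coordinates centered at any given
point of the manifold. Here $\kappa$ is a multi-index and $e$ is analytic and
positive.

After shrinking $\Omega$ and $\bar r$, finitely many images of coordinate cubes
$[-\rho/2,\rho/2]^d$ cover $\Omega$. We choose these cubes so that $e\asymp1$ on
them and $g$ extends holomorphically to the closed polydisc of radius $\rho$,
with values in the given complex neighborhood. On one cube, expand
\[
\ell(g(u);x)-\ell(\theta^*;x)-\Delta(g(u))=\sum_\iota a_\iota(x)u^\iota.
\]
Then $\E a_\iota=0$, and Cauchy's estimates give
$\|a_\iota\|_{L^2}\leq C\rho^{-|\iota|}$. For any $Z\in L^2$,
\eqref{eq:bernstein} shows that the analytic function
$\sum_\iota\E[Za_\iota]u^\iota$ is $\mathcal O(|u^\kappa|)$, so it is divisible
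by $u^\kappa$. Thus $a_\iota=0$ almost surely unless $\iota\geq\kappa$
coordinatewise. On the cube it follows that
\[
|\Delta_n-\Delta|(g(u))\leq V_n|u^\kappa|,\qquad
V_n=\sum_{\iota\geq\kappa}(\rho/2)^{|\iota-\kappa|}
\Big|\frac1n\sum_{i=1}^na_\iota(X_i)\Big|.
\]
Minkowski's inequality gives $\|V_n\|_{L^2}\leq C/\sqrt n$. By Chebyshev's
inequality and a union bound over the cubes,
$|\Delta_n-\Delta|\leq C\sqrt{\Delta/(n\delta)}$ on $\Omega$ with probability
$1-\delta/2$. This is (A.2) with $\gamma+2=q/2$ and
$\varepsilon=C/\sqrt{n\delta}$, so that $r_n^q=\varepsilon^2$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} now give
Corollary~\ref{cor:analytic}. \qed

\section{Proof for Gaussian Mixture Models}\label{app:gmm}
Constants in this appendix depend only on $R$. The loss is even in each
observation, so we may take $X_i\sim\mathcal N(\theta^*,I_d)$. We have
$\nabla^2f\preceq I$, so $\Delta(\theta_n^0)\leq2R^2$. Also
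$\Delta(\theta)\geq f(\theta)\geq\|\theta\|^2/2-2R\|\theta\|$, so
$\Delta(\theta)\leq32R^2$ implies $\|\theta\|\leq11R$. After dividing the losses
by $32R^2$, condition~\eqref{eq:local} and the condition on $\theta_n^0$ hold
with $\alpha=2$, $\bar r=1$ and $\Omega=\B(0,12R)$. This division changes only
constants, and we omit it below.

\subsection{Descent property}
Let $\theta\in\Omega$. By symmetry assume $\theta^\top\theta^*\geq0$. Put
$x=\|\theta-\theta^*\|$ and $y=\|\theta+\theta^*\|$, so that
$y\geq\max\{x,\|\theta\|,\|\theta^*\|\}$. For unit $u$, we have
$\E(u^\top X)^4\leq K:=10R^4$. Hence, at every point,
\begin{equation}\label{eq:gmmhess}
\nabla^2f(\theta)=-\theta^*\theta^{*\top}+\E\big[XX^\top\tanh^2(X^\top\theta)\big]
\preceq-\theta^*\theta^{*\top}+K\|\theta\|^2I.
\end{equation}
Integrating from $\theta^*$ gives $\Delta(\theta)\leq Kx^2y^2/2$. Conversely,
$\Delta(\theta)$ is the Kullback--Leibler divergence between the mixture
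densities $p_{\theta^*}$ and $p_\theta$, so it is at least
$\int(\sqrt{p_\theta}-\sqrt{p_{\theta^*}})^2$. By Cauchy--Schwarz, for unit $u$,
\[
|u^\top(\theta\theta^\top-\theta^*\theta^{*\top})u|
=\Big|\int(u^\top z)^2(p_\theta-p_{\theta^*})(z)\,dz\Big|
\lesssim\sqrt{\Delta(\theta)}.
\]
Since $\|\theta\theta^\top-\theta^*\theta^{*\top}\|_{\op}\geq xy/2$, we conclude
that
\begin{equation}\label{eq:gmmsize}
r(\theta)^2\asymp xy.
\end{equation}

We now verify Lemma~\ref{lem:loj}(ii). The fourth derivative of $\log\cosh$ is
bounded by $2$, so $|\nabla^4f[u]^4|\leq2K$. If
$2K\|\theta\|^2\leq\|\theta^*\|^2$, then~\eqref{eq:gmmhess} gives
$-\lambda_{\min}(\nabla^2f(\theta))\geq\|\theta^*\|^2/2\geq y^2/8
\gtrsim r(\theta)^2$.

Otherwise $\theta\neq0$ and $y\lesssim\|\theta\|$. Write
$\theta^*=\kappa\theta+\theta_\perp$ with $\kappa\geq0$ and
$\theta_\perp\perp\theta$. Let
$W=X^\top\theta\sim\mathcal N(\kappa\|\theta\|^2,\|\theta\|^2)$, and put
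$A=\E\tanh^2W$ and $B=\E\tanh W$. Gaussian integration by parts gives
\[
\nabla f(\theta)=A\theta-B\theta^*=(A-\kappa B)\theta-B\theta_\perp.
\]
The density of $W$ is an even function times $e^{\kappa w}$, so
$B=\E[\tanh|W|\tanh(\kappa|W|)]$. Thus $\kappa A\leq B\leq A$ for
$\kappa\leq1$, and $B\geq A$ for $\kappa\geq1$. In both cases,
$|A-\kappa B|\geq|1-\kappa|A$ and $B\geq\min\{\kappa,1\}A$.

It follows that $\|\nabla f(\theta)\|\geq Ax/2$ if $\kappa\geq1/2$, and
$\|\nabla f(\theta)\|\geq A\|\theta\|/2\gtrsim Ax$ if $\kappa<1/2$. The event
$W\geq\|\theta\|$ has probability at least $0.15$, so
$A\gtrsim\|\theta\|^2\gtrsim y^2$. Therefore
$\|\nabla f(\theta)\|\gtrsim xy^2\geq(xy)^{3/2}\gtrsim r(\theta)^3$, and (A.1)
holds with $b=2$.

\subsection{Uniform concentration bound}
Let $m=2(d+\log(2/\delta))$, so that $n\geq m^3$, and let
$N=\sup_{\|u\|=1}(\sum_i|u^\top X_i|^6)^{1/6}$. Chevet's inequality gives
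$\E N\lesssim n^{1/6}+\sqrt d$, and $N$ is a $1$-Lipschitz function of the
Gaussian data. Gaussian concentration (see~\cite{LT} for both facts) yields
\[
\|N\|_{L^{3m}}\lesssim n^{1/6}+\sqrt m\lesssim n^{1/6}.
\]
Hence $N\lesssim n^{1/6}$ with probability $1-\delta/2$. On this event the
fourth directional derivatives of $f_n$ are bounded by a constant, and (A.3)
holds with $p=2$.

Let $D=f_n-f$. For a unit vector $u$, put
$T_u=\sup_{\theta\in\Omega}|u^\top\nabla^2D(\theta)u|$ and
$w_i=(u^\top X_i)^2$. We symmetrize with random signs $\epsilon_i$ and write
$\operatorname{sech}^2=1-\tanh^2$. The maps $t\mapsto w_i\tanh^2(t/w_i)$ are
$1$-Lipschitz and vanish at zero. By the contraction
principle~\cite[Theorem~4.12]{LT}, removing them from the supremum costs at most
a factor $2$ in $L^m$. Thus
\[
n\|T_u\|_{L^m}\lesssim\Big\|\sum_i\epsilon_iw_i\Big\|_{L^m}
+\Big\|\sup_{\|v\|=1}\Big|\sum_i\epsilon_iw_iv^\top X_i\Big|\Big\|_{L^m}.
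\]
Replace the sphere by a $1/2$-net of size $5^d$, and note that $5^{d/m}\leq5$.
Conditionally on the data, apply Khintchine's inequality with
$\sum_iw_i^2\leq n+N^6$ and $\sum_iw_i^2(v^\top X_i)^2\leq N^6$. This gives
$\|T_u\|_{L^m}\lesssim\sqrt{m/n}$. A $1/4$-net of size $9^d$ for $u$ and
Markov's inequality then give
$\sup_\Omega\|\nabla^2D\|_{\op}\lesssim\varepsilon$ with probability
$1-\delta/2$.

The function $D$ is even. With $v_\pm=(\theta\pm\theta^*)/2$, it therefore
satisfies
\[
D(\theta)-D(\theta^*)=\frac12\int_{-1}^1\!\int_{-1}^1
v_+^\top\nabla^2D(sv_++tv_-)\,v_-\,ds\,dt.
\]
The points $sv_++tv_-$ lie in the convex hull of $\pm\theta,\pm\theta^*$, hence
in $\Omega$. By~\eqref{eq:gmmsize},
$|\Delta_n-\Delta|\lesssim\varepsilon xy\lesssim\varepsilon r(\theta)^2$. This
is (A.2) with $\gamma=0$ and noise level $C\varepsilon$.
Theorem~\ref{thm:main} gives $xy\lesssim\varepsilon$ at all late iterates. Since
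$y\geq\max\{x,\|\theta^*\|\}$, Corollary~\ref{cor:gmm} follows. \qed

\section{Proof for Matrix Sensing}\label{app:sensing}
We apply Proposition~\ref{prop:det} directly, which keeps extra powers of $k$
out of the radius. Write $M^*=U^*U^{*\top}$ with $U^*\in\R^{d\times k}$, and put
\[
\langle Z,Z'\rangle_n=\frac1n\sum_i\langle A_i,Z\rangle\langle A_i,Z'\rangle,
\qquad|Z|_n^2=\langle Z,Z\rangle_n,\qquad
\ell(Z)=\frac2n\sum_i\xi_i\langle A_i,Z\rangle.
\]

\subsection{Uniform concentration bound}
With probability at least $1-\delta$, all $Z$ of rank at most $2k$ satisfy
\[
0.9\|Z\|^2\leq|Z|_n^2\leq1.1\|Z\|^2,\qquad
|\ell(Z)|\leq\epsilon\|Z\|,\qquad\text{where }\epsilon=C\varepsilon.
\]
The first bound is the restricted isometry property of Gaussian measurements.
For $n\geq Ckd$ it fails with probability at most
$Ce^{-cn}$~\cite[Theorem~2.3]{CP}. For the second, given $\xi$, the matrix
$\sum_i\xi_iA_i$ is $\|\xi\|$ times a standard Gaussian matrix. So its operator
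norm is at most $C\sigma\sqrt{n(d+\log(1/\delta))}$ with probability
$1-\delta/2$, and the nuclear norm of $Z$ is at most $\sqrt{2k}\|Z\|$.

Let $E=UU^\top-M^*$ and $e=\|E\|$, so that $\Delta_n(U)=|E|_n^2-\ell(E)$. Set
$\rl^4=460\epsilon^2$. Then $2\Delta_n\geq-\epsilon^2\geq-\rl^4$. If
$e<14\epsilon$, then $2\Delta_n(U)\leq\rl^4$. If $e\geq14\epsilon$, then
$e^2\leq2\Delta_n(U)\leq3e^2$. In particular, $2\Delta_n(U)\leq\rl^4$ implies
$e\leq22\epsilon$.

\subsection{Descent property}
Let $2\Delta_n(U)=r^4>\rl^4$, so that $e\geq14\epsilon$ and
$r^4/3\leq e^2\leq r^4$. We use the direction and the estimate~\eqref{eq:gjz} of
Ge, Jin and Zheng~\cite{GJZ}. Rotate $U^*$ so that $U^\top U^*$ is symmetric
positive semidefinite, and put $D=U-U^*$, $S=U+U^*$ and $W=DD^\top$. Then
$E=(SD^\top+DS^\top)/2$, the matrix $S^\top D$ is symmetric, and
$S^\top S\succeq D^\top D$. Hence
\begin{equation}\label{eq:gjz}
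2e^2=\tr(S^\top SD^\top D)+\|S^\top D\|^2\geq\|W\|^2.
\end{equation}
In particular $\|D\|^2=\tr W\leq\sqrt{2k}\,e\leq\sqrt{2k}\,r^2$.

The residual matrix at $U-tD$ is $E-t(E+W)+t^2W$. Writing
$\Delta_n(U-tD)=\sum_{j=0}^4\phi_jt^j$, we find
\[
\phi_1=-2\langle E,E+W\rangle_n+\ell(E+W),\qquad
\phi_2=|E+W|_n^2+2\langle E,W\rangle_n-\ell(W).
\]
By~\eqref{eq:gjz} and $e\geq14\epsilon$,
\[
2\phi_1+\phi_2=|W|_n^2-3|E|_n^2+2\ell(E)+\ell(W)
\leq-\tfrac12e^2+(2+\sqrt2)\epsilon e\leq-\tfrac14e^2.
\]
Also $|\phi_3|+|\phi_4|=2|\langle E+W,W\rangle_n|+|W|_n^2\leq10e^2$. For
$0<t\leq1/80$, we have $-|\phi_1|t\leq2\phi_1t^2$, and therefore
\[
\min_\pm\Delta_n(U\pm tD)-\Delta_n(U)\leq(2\phi_1+\phi_2)t^2+10e^2t^3
\leq-\frac{e^2t^2}{8}\leq-\frac{r^4t^2}{24}.
\]
Taking $t=s_0/(80(2k)^{1/4})$ gives~\eqref{eq:descent} with $b=2$ and
$a_0=1/(24\cdot80^2\sqrt{2k})$.

Along a unit direction $V$, the loss is a quartic polynomial with leading
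coefficient $|VV^\top|_n^2\leq1.1$. So~\eqref{eq:taylor} holds with $p=2$ and
$L=1.1$. Finally, $2\Delta_n(U^0)\leq2f_n(U^0)=\bar r^4$. If $\bar r\leq\rl$,
the claim follows because the loss never increases. Otherwise
Proposition~\ref{prop:det} applies on $\Omega=\R^{d\times k}$, with
$s_0\asymp k^{-1/2}$ and $\beta\asymp k^{-3/2}$. This proves
Corollary~\ref{cor:sensing}. \qed

\end{document}
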